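# Ranking Ideas from Random Comparisons: An Elementary Proof for the Borda Rule

Claude

*Autonomous unpublished manuscript*

When the public is invited to propose ideas for a policy, there may be far more proposals than any one participant can rank. Lee, Goel, Aitamurto and Landemore [2014a] address this with a very light procedure: ask random participants about random pairs of ideas, and order the ideas by their number of wins. Their main theorem says that, with $m$ ideas, $O(\frac{m}{\epsilon^2}\ln\frac{m}{\delta})$ questions give an $\epsilon$-approximation to both the Borda ranking and the Borda winner with probability at least $1-\delta$.

The usual way to prove such a guarantee is through a concentration inequality. One can use Chernoff bounds to show that every sampled score is near its mean, as is done for related elicitation schemes [Bhattacharyya and Dey 2015][Bentert and Skowron 2019]. One can also apply Bernstein's inequality to the difference of two counters, as is done for recovering the top $k$ items [Shah and Wainwright 2018][Nguyen 2022].

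In this paper, we prove the full theorem without estimating any score and without quoting a concentration inequality. The proof rests on two observations. First, a run in which a worse idea catches up with a better one loses no weight when both of their winning probabilities are replaced by the geometric mean. This shows that badly ordered pairs are unlikely. Second, a ranking with no badly ordered pair is certified by the true scores themselves, handed out in sorted order. The claim about the winner is then the claim about the first position.

The first observation is the classical Bhattacharyya bound from hypothesis testing [Bhattacharyya 1943][Kailath 1967], which we derive on the spot. Arnal, Cabannes and Perchet [2024, Theorem 1] obtain the same exponent for the most frequent outcome of a sample by large deviation methods, and remark that it adapts to approximate winners. Taking a union bound over badly ordered pairs follows Shah and Wainwright [2018] and Nguyen [2022, Lemma 4.2]. The second observation is a relative of the folklore fact that sorting two vectors cannot increase their maximum coordinate distance. Our contribution is to show that these two observations are all the theorem needs.

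## 1. A SIMPLE ANALYSIS OF THE SAMPLING ALGORITHM

There is a set $C$ of $m\ge 2$ ideas, and each of $n$ participants ranks them strictly. A *question* consists of a participant and a pair of distinct ideas. Its *winner* is the idea in the pair which that participant prefers.

---

**ALGORITHM 1:** Ranking by sampled wins [Lee et al. 2014a]

**Input**: the ideas, the participants, and a number of rounds $N$
**Output**: a ranking $x_1,\dots,x_m$ of the ideas

1. Ask $N$ questions, drawn independently and uniformly at random.
2. For each idea $x$, let count$[x]$ be the number of these questions won by $x$.
3. **Return** the ideas in nonincreasing order of count, resolving ties in any way.

---

The *Borda score* $s(x)$ gives $x$ a total of $m-r$ points from each participant who places it in position $r$, that is, one point for every idea placed below it. So $s(x)$ is the number of possible questions that $x$ wins, and the *normalized score* $p(x)=s(x)/\sum_y s(y)$ is exactly the probability that $x$ wins a round. The highest normalized score $\mu=\max_x p(x)$ satisfies
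$$\frac1m\le\mu\le\frac2m,$$
because the $p(x)$ sum to $1$ and a given idea appears in a random pair with probability $2/m$.

We use the approximation notions of Lee et al. An idea $x$ is an *$\epsilon$-Borda winner* if $p(x)\ge(1-\epsilon)\mu$. A ranking is an *$\epsilon$-Borda ranking* if it orders the ideas according to some normalized score vector $\hat p$ with $|\hat p(x)-p(x)|\le 2\epsilon/m$ for all $x$.

THEOREM 1.1. *Let $\epsilon,\delta\in(0,1)$ and $N\ge\frac{4m}{\epsilon^2}\ln\frac{m^2}{\delta}$. With probability at least $1-\delta$, the output of Algorithm 1 is an $\epsilon$-Borda ranking and its first idea is an $\epsilon$-Borda winner. In particular, $N=\lceil\frac{8m}{\epsilon^2}\ln\frac m\delta\rceil$ suffices.*

PROOF. *No pair is badly ordered.* Fix ideas $x,y$ whose scores $a=p(x)$ and $b=p(y)$ satisfy $a-b\ge\epsilon\mu$. A sequence of winners $(w_1,\dots,w_N)$ has probability $p(w_1)\cdots p(w_N)$. If $x$ occurs in it $i$ times and $y$ occurs $j\ge i$ times, then, since $b\le\sqrt{ab}$,
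$$a^ib^j=(\sqrt{ab})^{2i}\,b^{\,j-i}\le(\sqrt{ab})^{i+j}.$$
So the product does not decrease when the weights of $x$ and $y$ are both changed to $\sqrt{ab}$. The new weights of the $m$ ideas total $1-a-b+2\sqrt{ab}$, and summing the new products over *all* sequences in $C^N$ gives
$$\Pr\big[\mathrm{count}[y]\ge\mathrm{count}[x]\big]\le\big(1-a-b+2\sqrt{ab}\big)^N\le e^{-N(\sqrt a-\sqrt b)^2}.\tag{1}$$
This is at most $\delta/m^2$, because
$$(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{\epsilon^2\mu^2}{4\mu}\ge\frac{\epsilon^2}{4m}.$$
There are fewer than $m^2$ such pairs. Hence, with probability at least $1-\delta$, the better idea of every such pair has the strictly larger count, and so the output satisfies
$$p(x_\ell)<p(x_k)+\epsilon\mu\qquad\text{whenever }k\le\ell.\tag{2}$$

*The sorted scores certify the output.* Assume (2). Let $q_1\ge\dots\ge q_m$ be the true normalized scores in sorted order, and put $\hat p(x_k)=q_k$. This vector is normalized, and the output is ordered according to it. By (2), the $k$ ideas $x_1,\dots,x_k$ all have scores above $p(x_k)-\epsilon\mu$, so the $k$-th largest score $q_k$ is above this value too. Likewise, the $m-k+1$ ideas $x_k,\dots,x_m$ all have scores below $p(x_k)+\epsilon\mu$, so $q_k$ is below this value. Thus
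$$|q_k-p(x_k)|<\epsilon\mu\le 2\epsilon/m\qquad\text{for every }k,\tag{3}$$
and the output is an $\epsilon$-Borda ranking. Since $q_1=\mu$, the case $k=1$ gives $p(x_1)>(1-\epsilon)\mu$, so $x_1$ is an $\epsilon$-Borda winner. ∎

## 2. THEOREM 1.1 AND THE CONCENTRATION ARGUMENT

The short paper [Lee et al. 2014a] states the theorem without proof, and we have not compared our argument with the text of its longer conference version [Lee et al. 2014b]. As a benchmark we take the simplest other proof we know, which is the standard one. It uses $\hat p=\mathrm{count}/N$, applies upper and lower Chernoff bounds to show that each coordinate is within $\epsilon\mu/2$ of the truth, and deduces the claim about the winner by adding the errors of two ideas.

That argument is also brief once the Chernoff bounds are granted, but those bounds carry its whole difficulty. The easier inequalities are not enough. Chebyshev's inequality loses the logarithmic dependence on $m/\delta$, and Hoeffding's additive inequality gives $m^2$ in place of $m$. One needs the multiplicative bounds, in a form that also covers ideas whose mean is smaller than the permitted error. Their usual proof introduces an exponential moment, applies Markov's inequality, chooses a free parameter, and estimates the resulting exponent for each tail.

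In Section 1, all of this is replaced by the one-sided inequality (1), which comes from expanding a power of a sum. No expectation is computed, no parameter is tuned, and ideas with small or zero score need no separate treatment. The only analytic fact used is $1-u\le e^{-u}$, and the only added step is the counting that gives (3).

The two proofs have different by-products, neither of which is part of the theorem. The standard proof shows that the counters are numerically accurate. Ours shows that the output is an exact Borda ranking of an actual election, namely the given one with the ideas renamed so that no normalized score moves by as much as $\epsilon\mu$.

## 3. FURTHER INSIGHTS FROM THE PROOF

The first two remarks below show that the result does not depend on how the definitions are read. The third records what the proof uses.

*Sampling the same idea twice.* Suppose the two ideas are drawn independently, and an idea drawn twice receives the point. Then $x$ wins a round with probability $p'(x)=(1-\frac1m)p(x)+\frac1{m^2}$, which is at most $\mu$. A gap of at least $\epsilon\mu$ in $p$ gives a gap of at least $\epsilon\mu/2$ in $p'$. Applying (1) to $p'$ with four times as many rounds yields (2) again, and the rest is unchanged.

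*Ties in the certificate.* If some true scores are equal, then $\hat p$ has ties. To remove them, replace $\hat p$ by $(1-\eta)\hat p+\eta u$, where $u$ is any normalized vector that strictly decreases along the output. Since (3) is strict, the errors remain below $2\epsilon/m$ for small $\eta>0$. The output is then the only ranking that results from the new vector.

*Inconsistent participants.* Transitivity of preferences served only to identify the positional Borda score with the number of questions won. If answers are cyclic, or are drawn afresh from a fixed distribution for each question, the same proof applies with $p(x)$ defined as the probability that $x$ wins a round.

In summary, both guarantees for the sampled Borda rule follow, with an explicit constant, from one geometric mean and one sorting of the true scores.

## REFERENCES

Charles Arnal, Vivien Cabannes, and Vianney Perchet. 2024. Mode estimation with partial feedback. arXiv:2402.13079.

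Anil Bhattacharyya. 1943. On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society* 35, 99–109.

Arnab Bhattacharyya and Palash Dey. 2015. Sample complexity for winner prediction in elections. arXiv:1502.04354.

Matthias Bentert and Piotr Skowron. 2019. Comparing election methods where each voter ranks only few candidates. arXiv:1901.10848.

Thomas Kailath. 1967. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology* 15, 1, 52–60.

David T. Lee, Ashish Goel, Tanja Aitamurto, and Helene Landemore. 2014a. Crowdsourcing for participatory democracies: Efficient elicitation of social choice functions. In *Collective Intelligence 2014*. arXiv:1406.7542.

David T. Lee, Ashish Goel, Tanja Aitamurto, and Helene Landemore. 2014b. Crowdsourcing for participatory democracies: Efficient elicitation of social choice functions. In *Proceedings of the AAAI Conference on Human Computation and Crowdsourcing (HCOMP)* 2. doi:10.1609/hcomp.v2i1.13150.

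Duc Nguyen. 2022. Efficient and accurate top-$K$ recovery from choice data. In *Conference on Uncertainty in Artificial Intelligence (UAI)*. arXiv:2206.11995.

Nihar B. Shah and Martin J. Wainwright. 2018. Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research* 18, 1–38. arXiv:1512.08949.
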